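# The spectrum of the algebraic multigrid preconditioned Hessian in PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-level preconditioner of Barker and Drăgănescu for the reduced Hessian of the distributed elliptic control problem, with one Galerkin coarse space for both state and control. For an arbitrary coarse space we bound every eigenvalue of the preconditioned Hessian from above and below. The bounds match, up to factors depending on the weak approximation constant, when the regularization parameter $\beta$ is at most of order $h^4$. It follows that the condition number is bounded uniformly for $\beta\gtrsim h^4$ if and only if the coarse space has the strong approximation property. We also find, up to such factors, the best condition number of any additive preconditioner based on the same splitting, and give a criterion under which the multilevel version is indefinite. For the Poisson equation on the unit square or cube, with $\beta=h^4$ and aggregates of three nodes, the preconditioner increases the worst-case number of conjugate gradient iterations by a power of $1/h$.

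**Keywords:** algebraic multigrid, PDE-constrained optimization, strong approximation property, conjugate gradient method

## 1. Introduction

This work determines which property of an algebraic multigrid (AMG) hierarchy makes it a good preconditioner for the reduced Hessian of an elliptic control problem. The Hessian is $G=K^2+\beta I$, where $K$ is the discrete solution operator. Barker and Drăgănescu [1] precondition it by replacing $K$ with the Galerkin coarse solution operator $K_H$ supplied by AMG. Their method extends the geometric multigrid preconditioner of Drăgănescu and Dupont [2], which builds on [3, 4]; see also [5].

The analysis in [1] requires $a=\|K-K_H\|$ to be small compared with $\beta$. Standard AMG is designed to have only the weak approximation property, which does not make $a$ small. Yet the experiments in [1] are favorable in cases that the theory does not cover. It is therefore natural to ask whether a coarse space that is good for the state equation is already good for the Hessian.

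We show that it need not be, and we measure the loss for every coarse space. We consider distributed control with full observation, and the same coarse space for state and control. In the following summary the mesh is quasi-uniform of size $h$, and constants may depend on the weak approximation constant.

1. For $\beta\lesssim h^4$ the whole preconditioned spectrum is determined, up to constants, by the eigenvalues of $K-K_H$, and the condition number has exact order $a^2/\beta$. At $\beta\asymp h^4$ this is the square of the strong approximation constant (Theorem 2, Corollary 3).
2. For every $\beta$, the best additive preconditioner for the same splitting has condition number of order $\Lambda\asymp(\beta+ah^2)/(\beta+h^4)$. The preconditioner of [1] has condition number at least of order $\Lambda^2$ (Corollary 3, Theorem 4).
3. The multilevel preconditioner is indefinite once $a_jh_j^2/\beta$ exceeds a constant on one intermediate level $j$ (Theorem 5).
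4. For the Poisson equation on the unit square, with three-node aggregates and $\beta=h^4$, preconditioned conjugate gradients (CG) can need $ch^{-6/5}$ iterations. Unpreconditioned CG needs at most $Ch^{-1}\ln(1/h)$. There is a similar gap in one and three dimensions (Theorem 10).

The scale $\beta\asymp h^4$ is where the geometric preconditioner reaches the end of its range. It is also the choice that balances regularization and discretization errors in [6].

Several earlier observations are close to ours. Hanke and Vogel [4] found that additive preconditioning can increase the condition number of regularized inverse problems. The loss studied here already occurs for parameters at which a geometric coarse space gives a bounded condition number. Braess and Peisker [7] studied the failure of spectral equivalence under squaring, and Braess [8] the excess stiffness of aggregated coarse operators. The links between the strong approximation property, $L^2$-stability of the Galerkin projection, and weak approximation for the squared operator are known in AMG theory [9, 10]. Lemma 1(b) is an eigenvalue-by-eigenvalue form of these links. Coarse spaces with the strong property are constructed in [11]. We know of no earlier two-sided estimates or iteration lower bounds for the preconditioner of [1].

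Section 2 states the problem and Section 3 recalls the preconditioners. The general estimates are proved in Section 4 and applied to aggregation in Section 5. Section 6 concludes.

## 2. The optimization problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral domain, and let $\kappa$ be measurable and bounded between positive constants. We consider
$$
\min_{y,u}\ \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to}\quad-\nabla\cdot(\kappa\nabla y)=u\ \text{ in }\Omega,\quad y|_{\partial\Omega}=0 ,
$$
where $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. State, control and desired state are taken in a finite element space $Y\subset H^1_0(\Omega)$ of dimension $n$. Define $A:Y\to Y$ by $(Ay,v)=\int_\Omega\kappa\nabla y\cdot\nabla v$, and put $K=A^{-1}$. The optimal control solves
$$
Gu=Ky_d,\qquad G=K^2+\beta I .
$$

Adjoints and operator inequalities refer to the $L^2$ inner product. For positive definite $B$ we write $\|u\|_B^2=(Bu,u)$, and $\operatorname{cond}(B^{-1}G)$ is the ratio of the extreme eigenvalues. "Unpreconditioned CG" means CG for $G$ in the $L^2$ inner product, so it includes a mass matrix solve. We set
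$$
\sigma=\sqrt\beta,\qquad \varepsilon=\|A\|^{-1},
$$
so that $K\ge\varepsilon I$. On quasi-uniform meshes $\varepsilon\asymp h^2$.

## 3. Preconditioning the Hessian

### 3.1 Two-level preconditioner

Let $Y_H$ be a nonzero proper subspace of $Y$, such as the range of an AMG prolongator. Let $\Pi$ be the $L^2$-projection onto $Y_H$, let $Q=I-\Pi$, and let $Z$ be the range of $Q$. The dimensions of $Y_H$ and $Z$ are $n_H$ and $n_Z$. Let $R$ be the $A$-orthogonal projection onto $Y_H$, and let $A_H=\Pi A|_{Y_H}$. The coarse solution operator and the preconditioner of [1] are
$$
K_H=A_H^{-1}\Pi=RK,\qquad T=K_H^2+\beta I .
$$
In particular $T=\beta I$ on $Z$.

The error operator $E=K-K_H$ satisfies $(Eu,u)=\|(I-R)Ku\|_A^2$, so $0\le E\le K$. We denote its eigenvalues by $\mu_1\ge\dots\ge\mu_n\ge0$. The number $a=\mu_1=\|E\|$ is called $a_0$ in [1].

The *weak* and *strong approximation constants* are the smallest numbers $\gamma$ and $\eta$ such that, for all $v\in Y$,
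$$
\|Qv\|^2\le\gamma\varepsilon\|v\|_A^2,\qquad \|(I-R)v\|_A^2\le\eta\varepsilon\|Av\|^2 . \tag{1}
$$
Thus $\eta=a/\varepsilon$. A family of coarse spaces has the weak or strong approximation property if the corresponding constant is bounded. The weak property is equivalent to uniform two-grid convergence for the state equation with Richardson smoothing [10, Section 2.1].

### 3.2 Multilevel preconditioner

Let $Y=Y_0\supsetneq\dots\supsetneq Y_{\ell-1}\ne\{0\}$. A subscript $j$ marks the objects above for the fine space $Y_j$ and coarse space $Y_{j+1}$. The W-cycle of [1, 2] starts from $W_{\ell-1}=G_{\ell-1}^{-1}$ and sets
$$
X_j=W_{j+1}\Pi_j+\beta^{-1}Q_j,\qquad W_j=2X_j-X_jG_jX_j\quad(1\le j\le\ell-2),\qquad W_0=X_0 .
$$
The operator $W_0$ approximates $G^{-1}$.

## 4. Analysis

The results of this section hold for every positive definite $A$ and every coarse space. The main one is Theorem 2. We first relate the eigenvalues of $E$ to the space $Z$.

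**Lemma 1.**

(a) $1\le\gamma\le\eta$. The operator $E$ has rank $n_Z$, and its nonzero eigenvalues are at least $\varepsilon$.

(b) For $1\le k\le n_Z$ there are $k$-dimensional subspaces $U_k,U_k'\subset Z$ such that
$$
\|Kz\|^2\ge\varepsilon\mu_k\|z\|^2\quad(z\in U_k),\qquad \|(I-R)w\|^2\ge\frac{\mu_k}{\gamma\varepsilon}\|w\|^2\quad(w\in U_k').
$$
Moreover, $\|Kz\|^2\le\gamma\varepsilon a\|z\|^2$ for all $z\in Z$.

(c) $K\le2\gamma(K_H+\varepsilon I)$.

*Proof.* Let $F=QK|_Z$. Then $F\ge\varepsilon I$, and $\|F\|=\|QK^{1/2}\|^2=\gamma\varepsilon$ by (1). Since $K_H$ vanishes on $Z$, we also have $F=QE|_Z$, so $\gamma\varepsilon\le a$.

The $A$-orthogonal complement of $Y_H$ is $KZ$. Hence $(I-R)y=Kz$, where $z\in Z$ is determined by $Q(y-Kz)=0$. That is,
$$
I-R=KF^{-1}Q,\qquad E=SS^*,\qquad S=KF^{-1/2}:Z\to Y .
$$
From $K^2\ge\varepsilon K$ we get $\|Sx\|^2\ge\varepsilon\|x\|^2$. This proves (a).

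The singular values of $S$ are $\sqrt{\mu_k}$, $k\le n_Z$. Let $x$ lie in the span of the first $k$ right singular vectors, so that $\|Sx\|^2\ge\mu_k\|x\|^2$. For $z=F^{-1/2}x$ we have $Kz=Sx$ and $\|x\|^2\ge\varepsilon\|z\|^2$. For $w=F^{1/2}x$ we have $(I-R)w=Sx$ and $\|w\|^2\le\gamma\varepsilon\|x\|^2$. Finally, $\|Kz\|^2\le a(Fz,z)$ for all $z\in Z$. This proves (b).

For (c), note that $\|Qv\|_A^2\le\varepsilon^{-1}\|Qv\|^2\le\gamma\|v\|_A^2$. A projection other than $0$ and $I$ in a Hilbert space has the same norm as its complement [12]. Hence $\|\Pi v\|_A\le\sqrt\gamma\|v\|_A$. With $v=Ku$,
$$
\|v\|_A^2=(AK_Hu,\Pi v)+(u,Qv)\le\sqrt\gamma\,\big(\|K_Hu\|_A+\sqrt\varepsilon\|u\|\big)\|v\|_A .
$$
Now use $\|v\|_A^2=(Ku,u)$ and $\|K_Hu\|_A^2=(K_Hu,u)$. ∎

**Theorem 2.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $T^{-1}G$. Exactly $n_Z$ of them exceed $1$. For every $\beta>0$,
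$$
1+\frac{\varepsilon\mu_k}{\beta}\ \le\ \lambda_k\ \le\ 2+\frac{2\gamma(\sigma+2\varepsilon)\mu_k}{\beta},\qquad 1\le k\le n_Z, \tag{2}
$$
$$
\frac13\Big(1+\frac{\varepsilon\mu_k}{\gamma(\beta+\varepsilon^2)}\Big)\ \le\ \frac1{\lambda_{n+1-k}}\ \le\ 2+\frac{3\mu_k}{\sigma+\varepsilon},\qquad 1\le k\le n_H. \tag{3}
$$

*Proof.* We apply the min-max principle to $\|u\|_G^2/\|u\|_T^2$ and to its reciprocal.

On $U_k$ we have $T=\beta I$, so Lemma 1(b) gives the lower bound in (2). On the $n_H$-dimensional space $AY_H$ we have $Ku=K_Hu$, so the quotient equals $1$. Hence $\lambda_{n+1-k}\le1$ for $k\le n_H$. This proves the first assertion, and also the lower bound in (3) when $k>n_Z$.

Let $k\le\min(n_H,n_Z)$, $w\in U_k'$ and $u=Aw$. Then $Ku=w$ and $K_Hu=Rw$. Since $w\perp Rw$,
$$
\|u\|_G^2+\|u\|_T^2\ge\|w\|^2+\|Rw\|^2=\|(I-R)w\|^2\ge\frac{\mu_k}{\gamma\varepsilon}\|w\|^2 .
$$
Also,
$$
\|Aw\|_G^2=\|w\|^2+\beta\|Aw\|^2\le\varepsilon^{-2}(\beta+\varepsilon^2)\|w\|^2 . \tag{4}
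$$
Thus $\lambda_{n+1-k}^{-1}\ge\xi-1$, where $\xi=\varepsilon\mu_k/(\gamma(\beta+\varepsilon^2))$. The lower bound in (3) follows from $\max(1,\xi-1)\ge(1+\xi)/3$.

For the upper bounds, let $u$ be orthogonal to the first $k-1$ eigenvectors of $E$. Then
$$
\|Eu\|^2\le\mu_k(Eu,u)\le\mu_k(Ku,u).
$$
Lemma 1(c), together with $2\sigma K_H\le T$ and $\beta I\le T$, gives $K\le\gamma(\sigma+2\varepsilon)\beta^{-1}T$. Inserting this into $\|u\|_G^2\le2\|u\|_T^2+2\|Eu\|^2$ proves (2).

Similarly, $2\sigma K\le G$ and $\varepsilon K\le G$ give $2(\sigma+\varepsilon)K\le3G$. Inserting this into $\|u\|_T^2\le2\|u\|_G^2+2\|Eu\|^2$ proves (3). ∎

For $\beta\lesssim\varepsilon^2$ and bounded $\gamma$, the theorem gives all $n$ eigenvalues up to constants:
$$
\lambda_k\asymp\varepsilon\mu_k/\beta,\qquad\lambda_{n+1-k}^{-1}\asymp1+\mu_k/\varepsilon .
$$
At $\beta\asymp\varepsilon^2$, each $\mu_k\gg\varepsilon$ with $k\le n_H$ thus produces two outliers, one of order $\mu_k/\varepsilon$ and one of order $\varepsilon/\mu_k$. We now define
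$$
\Lambda=\frac{\beta+\varepsilon a}{\beta+\varepsilon^2}\ \ge1 .
$$

**Corollary 3.** Let $\chi(\beta)=\operatorname{cond}(T^{-1}G)$.

(a) For all $\beta$, $\ \chi(\beta)\ge\Lambda^2/(3\gamma)$.

(b) For $\beta\le\varepsilon^2$, $\ a^2/(6\gamma\beta)\le\chi(\beta)\le40\gamma a^2/\beta$.

(c) For $\beta\ge\varepsilon^2$, $\ \chi(\beta)\le18\gamma(1+a/\sqrt\beta)^2$.

(d) $\max\{\eta,\ \eta^2/(6\gamma)\}\le\sup_{\beta\ge\varepsilon^2}\chi(\beta)\le72\gamma\eta^2\le72\eta^3$.

In particular, $\chi(\beta)$ is bounded uniformly over $\beta\ge\varepsilon^2$ and over a family of coarse spaces if and only if that family has the strong approximation property.

*Proof.* Take $k=1$ in Theorem 2, and recall that $a\ge\varepsilon$ and $\gamma\ge1$. For (a), $\lambda_1\ge\Lambda$ and $\lambda_n^{-1}\ge\Lambda/(3\gamma)$. For (b),
$$
\varepsilon a/\beta\le\lambda_1\le8\gamma\varepsilon a/\beta,\qquad a/(6\gamma\varepsilon)\le\lambda_n^{-1}\le5a/\varepsilon .
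$$
For (c), $\lambda_1\le6\gamma(1+a/\sigma)$ and $\lambda_n^{-1}\le3(1+a/\sigma)$. Part (d) follows from (b), (c), and the fact that $\lambda_1\ge\eta$ and $\lambda_n\le1$ at $\beta=\varepsilon^2$. ∎

One may hope to repair the preconditioner by changing the coarse Hessian. The next theorem determines how much can be gained. Its lower bound uses the standard angle argument for block diagonal preconditioners, cf. [13]. The shifted product in part (b) is in the spirit of Pearson and Wathen [14].

**Theorem 4.** (a) For every $\beta>0$, with the infimum taken over all positive definite $B$ that commute with $\Pi$,
$$
\gamma^{-2}\Lambda\ \le\ \inf_B\operatorname{cond}(B^{-1}G)\ \le\ 10\gamma\Lambda .
$$

(b) Let $s=\sigma+\varepsilon$, let $\hat a\ge a$, and let $B=(K_H+sI)(K_H+(s+\hat a)I)$. Then
$$
\operatorname{cond}(B^{-1}G)\le20\gamma\,(2+3\hat a/s).
$$
If $\beta\le\varepsilon^2$ and $\hat a\le2a$, this is at most $320\gamma\Lambda$.

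*Proof.* (a) If $B$ commutes with $\Pi$, then $\|Qu\|_B\le\|u\|_B$. Therefore
$$
\operatorname{cond}(B^{-1}G)\ge\|Qu\|_G^2/\|u\|_G^2\qquad\text{for all }u\ne0 .
$$
By (1), $D=QA|_Z\ge(\gamma\varepsilon)^{-1}I$. Take $0\ne z\in U_1$, $w=D^{-1}z$ and $u=Aw$. Then $Qu=z$ and
$$
\|z\|_G^2\ge(\beta+\varepsilon a)\|z\|^2\ge(\beta+\varepsilon a)(\gamma\varepsilon)^{-2}\|w\|^2 .
$$
Dividing by (4) gives the lower bound.

For the upper bound take $B^{-1}=\Pi G^{-1}\Pi+(\beta+\varepsilon^2)^{-1}Q$. Since $G\ge(\beta+\varepsilon^2)I$, we have $G^{-1}\le2B^{-1}$. Lemma 1(b) gives $\|QG^{1/2}\|^2=\|QGQ\|\le\beta+\gamma\varepsilon a$. Hence
$$
\|Qu\|_{G^{-1}}^2\le(\beta+\varepsilon^2)^{-1}\|Qu\|^2\le\gamma\Lambda\|u\|_{G^{-1}}^2 .
$$
Writing $\Pi u=u-Qu$, we obtain $B^{-1}\le(2+3\gamma\Lambda)G^{-1}\le5\gamma\Lambda G^{-1}$.

(b) We have $B=(K_H+sI)^2+\hat a(K_H+sI)$ and $E^2\le\hat aK$. By Lemma 1(c),
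$$
G\le2K_H^2+2\hat aK+\beta I\le4\gamma B .
$$
Conversely, $K_H^2\le2K^2+2\hat aK$ and $K_H\le K$ give
$$
B\le2(K+sI)^2+3\hat a(K+sI)\le(2+3\hat a/s)(K+sI)^2 .
$$
Moreover, $(K+sI)^2\le(2K+\sigma I)^2\le5G$. The last assertion follows from $\Lambda\ge a/(2\varepsilon)$ for $\beta\le\varepsilon^2$. ∎

The preconditioner in (b) is applied by two shifted coarse elliptic solves, because $(K_H+tI)^{-1}=t^{-1}\big(I-(I+tA_H)^{-1}\Pi\big)$. For bounded $\gamma$, $\hat a\asymp a$ and $\beta\asymp\varepsilon^2$, it lowers the condition number from order $\eta^2$ to the optimal order $\eta$.

We turn to the W-cycle.

**Theorem 5.** (a) If $\varepsilon_j\mu_{k,j}>\beta$ for some level $1\le j\le\ell-2$, then $W_0$ has at least $k$ negative eigenvalues. In particular, $W_0$ is indefinite if $\varepsilon_ja_j>\beta$ on such a level.

(b) If $a_j<(\sqrt2-1)\sqrt\beta$ for all $1\le j\le\ell-2$, then $W_0$ is positive definite.

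*Proof.* (a) For $z\in Z_j$ we have $X_jz=z/\beta$, so
$$
(W_jz,z)=\beta^{-2}\big(\beta\|z\|^2-\|K_jz\|^2\big).
$$
By Lemma 1(b), this form is negative definite on a $k$-dimensional subspace. For $v\in Y_{i+1}$ and $i\ge1$ we have $(W_iv,v)\le2(X_iv,v)=2(W_{i+1}v,v)$. For $v\in Y_1$ we have $(W_0v,v)=(W_1v,v)$. So $W_0$ is negative definite on the same subspace. It is positive definite on $Z_0$.

(b) We show by downward induction that $0<W_j\le G_j^{-1}$ for $j\ge1$. If this holds at level $j+1$, then $0<X_j\le T_j^{-1}$. The triangle inequality gives
$$
G_j\le(1+a_j/\sigma)^2T_j<2T_j\le2X_j^{-1}.
$$
Hence $W_j=X_j(2X_j^{-1}-G_j)X_j>0$. Also $G_j^{-1}-W_j=(G_j^{-1}-X_j)G_j(G_j^{-1}-X_j)\ge0$. Finally, $W_1>0$ implies $W_0>0$. ∎

Three consequences deserve comment.

First, suppose that $\varepsilon_j\asymp h_j^2$. Under the strong approximation property $a_j\asymp\varepsilon_j$, and the two parts of Theorem 5 locate the loss of definiteness at $h_j\asymp\beta^{1/4}$. If instead $a_j\ge c$, definiteness requires the much finer meshes $h_j\lesssim\beta^{1/2}$. This is consistent with the indefinite preconditioners reported in [1] when too many levels are used.

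Second, for $\beta\le\varepsilon^2$ we have $\operatorname{cond}(G)\le\|K\|^2/\beta$, so Corollary 3(b) gives
$$
\operatorname{cond}(T^{-1}G)\ge\frac1{6\gamma}\Big(\frac a{\|K\|}\Big)^2\operatorname{cond}(G). \tag{5}
$$
When $\gamma$ is bounded and $a$ is a fixed fraction of $\|K\|$, preconditioning gains at most a constant factor in this range.

Third, for fixed $\beta$ and bounded $\|K\|$, the preconditioned spectrum can tend to $1$ under refinement only if $a\to0$. Indeed, a unit eigenvector $u$ of $E$ with eigenvalue $a$ satisfies $((G-T)u,u)=a((K+K_H)u,u)\ge a^2$. Hence $\lambda_1\ge1+a^2/(\beta+\|K\|^2)$.

## 5. Application to aggregation

In this section $c$ and $C$ denote positive constants independent of $h$ and $\beta$.

### 5.1 The size of $a$

For aggressive coarsening on the unit square, [1, Table 1] reports $a=2.63\cdot10^{-2}$, about half of $\|K\|\approx1/(2\pi^2)$. A simple feature of the prolongator already keeps $a$ away from zero.

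**Proposition 6.** Consider linear elements on a quasi-uniform family of simplicial meshes. Suppose that, for at least $c_0h^{-d}$ mesh edges, the two endpoints have identical rows in the prolongator. Then $\liminf_{h\to0}a>0$.

*Proof.* Choose $\Omega'\Subset\Omega$ that contains at least half of these edges for small $h$. Choose $\psi_i\in C_c^\infty(\Omega)$ with $\psi_i=x_i$ on $\Omega'$, $1\le i\le d$. Every $v\in Y$ satisfies
$$
\|v\|_A^2\ge ch^{d-2}\sum_{\text{edges }[p,q]}|v(p)-v(q)|^2 ,
$$
and coarse functions are constant on the marked edges. With $I_h$ the nodal interpolant, it follows that $\sum_i\|(I-R)I_h\psi_i\|_A^2\ge c'>0$.

Exact solutions with $L^2$ data are dense in $H_0^1(\Omega)$, and Galerkin solutions and interpolants converge. Hence there are fixed $f_i\in L^2(\Omega)$ whose $L^2$-projections $u_i\in Y$ satisfy $\sum_i\|Ku_i-I_h\psi_i\|_A^2\le c'/4$ for small $h$. Then
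$$
a\sum_i\|f_i\|^2\ge\sum_i\|(I-R)Ku_i\|_A^2\ge c'/4 . \qquad∎
$$

The proposition covers unsmoothed aggregation of the nodes into connected aggregates with a fixed coarsening factor. It also covers classical interpolation in which a fixed fraction of the nodes copy the value of a neighboring coarse node. If these spaces have the weak approximation property, (5) shows that they gain at most a constant factor for $\beta\le\varepsilon^2$.

### 5.2 Larger regularization parameters

From now on $\kappa=1$, $\Omega=(0,1)^d$, and $Y$ consists of multilinear elements on a uniform grid.

For $h=1/(3N)$, *three-node aggregation* groups the nodes with first indices $3J-1,3J,3J+1$ and equal remaining indices. Coarse functions are constant on each group, and zero on groups that contain a boundary node. For all aggregations below, the Poincaré inequality on each aggregate gives $\gamma\le C$.

For $\beta\gg\varepsilon^2$, the bounds (a) and (c) of Corollary 3 differ. Both are attained.

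**Proposition 7.** Let $d=1$.

(a) For three-node aggregation and small $h$, we have $a\asymp1$ and $\chi(\beta)\asymp\Lambda^2$ for all $\beta\ge\varepsilon^2$.

(b) Let $1/r$ and $r/(12h)$ be sufficiently large integers, and let $\beta=r^4$. There is an aggregation with at most three nodes per aggregate for which $\chi(\beta)\ge c/\beta$.

*Proof.* An aggregation space has the form $Y_H=\{v\in Y:v'=0\text{ outside }\Gamma\}$, where $\Gamma$ is a union of elements. Let $q\in H^1(0,1)$, and let $u$ be the $L^2$-projection of $-q'$ onto $Y$. At each node $x$,
$$
K_Hu(x)=\int_0^x1_\Gamma\,q-\frac{|\Gamma\cap(0,x)|}{|\Gamma|}\int_\Gamma q . \tag{6}
$$
The same formula with $\Gamma=(0,1)$ gives $Ku$. If $b$ is $r$-periodic with mean $\bar b$, integration by parts gives
$$
\Big|\int_0^x(b-\bar b)\phi\Big|\le2r\|b\|_\infty\big(\|\phi\|_\infty+\|\phi'\|_{L^1}\big). \tag{7}
$$

(a) Here $1_\Gamma$ has period $3h$ and mean $1/3$. Taking $q=-\int_0^xu$ in (6) and using (7) gives $\|K_H-K/3\|\le Ch$. Therefore $a\asymp1$, and both $\lambda_1$ and $\lambda_n^{-1}$ are at most $C(1+h^2/\beta)\le C\Lambda$. Corollary 3(a) gives the reverse bound.

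(b) Let $\Gamma$ be $r$-periodic. It contains every second element in the first half of each period and every third element in the second half, starting with the first element of each half.

Take $q=g(x/r)\cos\pi x$ with $g$ smooth and $1$-periodic. Let $\bar g$ and $\bar g_\Gamma$ be the means of $g(x/r)$ and $1_\Gamma(x)g(x/r)$. By (6) and (7),
$$
Ku=\bar g\,\frac{\sin\pi x}{\pi}+O(r),\qquad K_Hu=\bar g_\Gamma\frac{\sin\pi x}{\pi}+O(r),\qquad \beta\|u\|^2\le Cr^2 .
$$
For $g(t)=\sin2\pi t$ we have $\bar g=0$ and $\bar g_\Gamma=1/(6\pi)+O(h/r)$. Hence $\lambda_n^{-1}\ge cr^{-2}$. Subtracting a constant from $g$ makes $\bar g_\Gamma=0$ and $|\bar g|\ge c$. Hence $\lambda_1\ge cr^{-2}$. ∎

Part (b) shows that the loss can persist as $h\to0$ with $\beta$ fixed.

### 5.3 Iteration counts

A large condition number need not slow CG down when it is caused by a few outliers. We show in Theorem 10 that here it does. Throughout this subsection we use three-node aggregation with $\beta=h^4$, and we set
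$$
\delta=2^{1-d},\qquad x_*=h^{-(1-\delta)/(3-\delta)} .
$$

**Lemma 8.** There are constants $0<c_1<1$ and $C_1$ such that, for small $h$, every $x\in[0,c_1]\cup[1/c_1,x_*]$ lies within $C_1h$ of the square root of an eigenvalue of $T^{-1}G$. (For $d=1$ the second interval is empty.)

*Proof.* We reduce the problem to $3\times3$ blocks, expand two eigenvalues of each block, and then choose the frequencies.

*Step 1: blocks.* Products of discrete sines with frequencies $\pi hk_1,\dots,\pi hk_d$ are eigenfunctions of $A$. The eigenvalues are $h^{-2}\sum_\nu\alpha(\pi hk_\nu)$, where
$$
\alpha(\theta)=\frac{6(1-\cos\theta)}{2+\cos\theta}.
$$
Fix $1\le k_1<N$ and $k_2,\dots,k_d$. Put
$$
\theta=\pi hk_1,\qquad\theta_r=\theta+\frac{2\pi r}3\quad(r=-1,0,1),\qquad\tau=\sum_{\nu\ge2}\alpha(\pi hk_\nu).
$$
The one-dimensional coarse function with value $\sin3J\theta$ on the $J$th aggregate has nodal values
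$$
\tfrac13\sum_r(1+2\cos\theta_r)\sin j\theta_r .
$$
Multiplied by the sines in the other variables, these functions form a basis of $Y_H$. They lie in mutually orthogonal, $A$-invariant subspaces of dimension three.

In an orthonormal eigenbasis of such a subspace, $h^2A=\operatorname{diag}(\alpha_r)$ with $\alpha_r=\alpha(\theta_r)+\tau$. The normalized coarse function $p$ has $p_r^2$ proportional to $(1+2\cos\theta_r)^2(2+\cos\theta_r)$. With $\bar\alpha=\sum_rp_r^2\alpha_r$,
$$
h^{-4}G=I+\operatorname{diag}(\alpha_r^{-2}),\qquad h^{-4}T=I+\bar\alpha^{-2}pp^T .
$$
Therefore every solution $\lambda$ of
$$
\sum_r\frac{\lambda\,p_r^2\alpha_r^2}{1+(1-\lambda)\alpha_r^2}=\bar\alpha^2 \tag{8}
$$
is an eigenvalue of $T^{-1}G$.

*Step 2: two branches.* Write $t=\theta^2$ and $\tau=t\omega$. For bounded $\omega$,
$$
\alpha_0=t(1+\omega+O(t)),\quad\alpha_{\pm1}=6+O(\theta),\quad p_{\pm1}^2=\frac t6+O(\theta^3),\quad\bar\alpha=t(3+\omega+O(t)).
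$$
Substitute $\lambda=ty$ in (8) and divide by $t^2$. Alternatively, substitute $\lambda=1/(ty)$ and divide by $t$. For $y$ near any positive value, both equations are analytic in $(\theta,\omega,y)$ near $\theta=\omega=0$. They are even in $\theta$, hence analytic in $t$. At $t=0$ they read
$$
\frac{12}{37}\,y=(3+\omega)^2\qquad\text{and}\qquad\frac{(1+\omega)^2}{y}=\frac13 .
$$
The implicit function theorem gives analytic solutions $y_-(t,\omega)$ and $y_+(t,\omega)$ near $(0,0)$, independent of $h$. Both satisfy $y_\pm>0$ and $\partial_\omega y_\pm>0$ at $(0,0)$.

Put $z_\pm(t,\tau)=t\,y_\pm(t,\tau/t)$. On a small region
$$
\mathcal D=\{0<t\le t_0,\ 0\le\tau\le\omega_0t\},
$$
we have $z_\pm\asymp t$, and both partial derivatives of $z_\pm$ lie between positive constants. For frequencies with $(t,\tau)\in\mathcal D$, the numbers $z_-$ and $1/z_+$ are eigenvalues of $T^{-1}G$.

*Step 3: choice of frequencies.* Let $z$ be either of $z_\pm$. Let $\zeta=h^2\varrho^2$, where $\varrho$ exceeds a large constant and $\zeta$ is below a small one.

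Set $k_2=\dots=k_d=1$, and take the largest $k_1$ with $(t,\tau)\in\mathcal D$ and $z\le\zeta$. Then $k_1\asymp\varrho$ and $\zeta-z\le Ch^2\varrho$.

If $d\ge2$, increase $k_2$ as long as $z\le\zeta$. Since $\partial_\tau z\ge c$, this stops at some $k_2\le C\varrho^{1/2}$. The next step would raise $z$ by at most $Ch^2k_2$, so now $\zeta-z\le Ch^2\varrho^{1/2}$. If $d=3$, do the same with $k_3$, which stops at $k_3\le C\varrho^{1/4}$. We remain in $\mathcal D$ throughout, because $\tau\le Ch^2\varrho$ while $t\asymp h^2\varrho^2$. In every dimension we arrive at
$$
0\le\zeta-z\le Ch^2\varrho^\delta\le\zeta/2 . \tag{9}
$$

For $Ch\le x\le c_1$, apply (9) to $z_-$ with $\zeta=x^2$. This gives $|\sqrt{z_-}-x|\le Ch^2\varrho/x=Ch$. Smaller $x$ are covered by enlarging $C_1$.

For $1/c_1\le x\le x_*$, apply (9) to $z_+$ with $\zeta=x^{-2}$. Then $\varrho=1/(hx)$ is large, and
$$
|z_+^{-1/2}-x|\le Cx^3h^2(hx)^{-\delta}=Ch\cdot x^{3-\delta}h^{1-\delta}\le Ch . \qquad∎
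$$

**Lemma 9.** Let $1\le m\le M$, $b\ge4$ and $\Delta>0$. Suppose that
$$
|x_j/\Delta-j|\le0.01\quad(1\le j\le m),\qquad|x_j/(b\Delta)-j|\le0.01\quad(m<j\le M).
$$
Then the Lagrange polynomials $L_j$ for the nodes $x_1^2,\dots,x_M^2$ satisfy
$$
\sum_{j=1}^M|L_j(0)|\le2(eM)^{0.14}\big(\sqrt{\pi m}+M4^{-m}\big).
$$

*Proof.* We have $|L_j(0)|=\prod_{l\ne j}x_l^2/|x_l^2-x_j^2|$. For integer nodes and $j\le\nu$,
$$
\prod_{l\le\nu,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(\nu!)^2}{(\nu-j)!(\nu+j)!}=2\prod_{l=1}^j\Big(1-\frac j{\nu+l}\Big)\le2e^{-j^2/(2\nu)} . \tag{10}
$$
If $l$ and $j$ lie in the same group of indices, the $l$th factor of $|L_j(0)|$ is at most
$$
\frac{l^2}{|l^2-j^2|}\exp\Big(\frac{0.02}{l}+\frac{0.04}{|l-j|}+\frac{0.04}{l+j}\Big).
$$
The product of these exponentials over $l$ is at most $(eM)^{0.14}$.

If $i\le m<j$, then $x_i^2/x_j^2\le i^2/(8j^2)$, and therefore
$$
\frac{x_j^2}{x_j^2-x_i^2}\le e^{i^2/(4j^2)},\qquad\frac{x_i^2}{x_j^2-x_i^2}\le\frac14\cdot\frac{i^2}{j^2-i^2}. \tag{11}
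$$
For $i\le m$, use (10) with $\nu=m$, the first bound in (11), and $\sum_{j>m}j^{-2}\le1/m$. This gives $|L_i(0)|\le2(eM)^{0.14}e^{-i^2/(4m)}$.

For $j>m$, use the second bound in (11), and (10) with $\nu=M$. This gives $|L_j(0)|\le2(eM)^{0.14}4^{-m}$. Summing proves the lemma. ∎

The choice of right-hand side in the next proof follows Greenbaum's worst-case analysis of CG [15]. The treatment of large eigenvalues in the upper bound is that of [16].

**Theorem 10.** Consider the Poisson equation on $(0,1)^d$ with multilinear elements, three-node aggregation, $\beta=h^4$, and $h$ small. Run CG in exact arithmetic from the zero initial guess until the error in the $G$-norm has been reduced by the factor $h$. The largest number of iterations over all desired states satisfies the following bounds.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| preconditioned by $T$, at least | $c\,h^{-1}$ | $c\,h^{-6/5}$ | $c\,h^{-14/11}$ |
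| unpreconditioned, at most | $C\,h^{-2/3}\ln(1/h)$ | $C\,h^{-1}\ln(1/h)$ | $C\,h^{-6/5}\ln(1/h)$ |

*Proof.* Put
$$
\Delta=100C_1h,\quad b=\max(4,c_1^{-2}),\quad m=\lfloor c_1/\Delta\rfloor,\quad M=\max\{m,\lfloor x_*/(b\Delta)\rfloor\}.
$$
Then $(m+1)b\Delta\ge1/c_1$. By Lemma 8 there are eigenvalues $x_1^2,\dots,x_M^2$ of $T^{-1}G$ that satisfy the hypotheses of Lemma 9. Since $m\asymp1/h$ and $M\le h^{-2}$, for small $h$
$$
L:=\sum_j|L_j(0)|\le Ch^{-0.78}<1/h .
$$

Let $\phi_j$ be corresponding $G$-orthonormal eigenvectors. Choose $y_d=AGu^*$, where $u^*=\sum_j|L_j(0)|^{1/2}\phi_j$. The optimal control is then $u^*$, and $\|u^*\|_G^2=L$.

After fewer than $M$ steps the error is $f(T^{-1}G)u^*$, where $f$ is a polynomial of degree less than $M$ with $f(0)=1$. Interpolation and the Cauchy–Schwarz inequality give
$$
1=\sum_jL_j(0)f(x_j^2)\le L^{1/2}\|f(T^{-1}G)u^*\|_G .
$$
The relative error is thus at least $1/L>h$. Hence at least $M\ge cx_*/h$ steps are needed, which is the first row of the table.

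For the second row, let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$. The $k$th largest eigenvalue of $K$ is at most $Ck^{-2/d}$, so $g_{k+1}/\beta\le1+Ck^{-4/d}h^{-4}$. Multiply $\prod_{i\le k}(1-\lambda/g_i)$ by a Chebyshev polynomial for $[\beta,g_{k+1}]$, normalized to equal $1$ at zero. The first factor vanishes at $g_1,\dots,g_k$ and has modulus at most $1$ on this interval. Therefore
$$
k+C\big(1+k^{-2/d}h^{-2}\big)\ln(1/h)
$$
steps suffice. Take $k=\lceil h^{-2d/(d+2)}\rceil$. ∎

For comparison, the geometric coarse space of mesh size $3h$ has fewer or equally many unknowns and satisfies $a\le Ch^2$. By Corollary 3 it needs only $O(\ln(1/h))$ iterations for the same problem.

## 6. Conclusions

For distributed elliptic control with a common coarse space for state and control, the strong approximation property is necessary and sufficient for the two-level Hessian preconditioner to be uniformly effective down to $\beta\asymp h^4$. With only the weak property, the condition number at that scale is of the order of the squared strong approximation constant, and CG can be slower than without preconditioning. A shifted coarse operator reduces the condition number to the order of its square root, and no additive preconditioner for the same splitting does better in order.

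For $\beta\gg h^4$ the number $a$ alone does not determine the condition number, as Proposition 7 shows, so there is no conflict with the favorable experiments in [1]. The lower bounds do not apply to preconditioners that use shifted fine-level solves, such as [14]. We do not claim that the exponents in Theorem 10 are optimal. Partial observation and unrelated state and control hierarchies remain to be studied.
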